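\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newcommand{\D}{\Diamond}
\newcommand{\GrK}{\mathbf{GrK}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\up}{{\uparrow}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\wh}{\widehat}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Completeness of graded modal logic via maximal sets of successors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the graded modal logic $\GrK$ is sound and strongly complete for graded neighbourhood frames, a theorem of Chen, van Ditmarsch, Greco and Tzimoulis. Kripke completeness is not assumed, and no multiplicities of successors are computed. Instead, the successors of a state are any maximal set that respects the upper bounds asserted at that state. We also give short proofs of the same authors' results on definability and bisimulation.
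\end{abstract}

\section{Introduction}

In graded modal logic the formula $\D_n\varphi$ says that $\varphi$ holds at $n$ or more successors of the current state. Grades of modality go back to Goble \cite{goble}. Fine \cite{fine}, Fattorosi-Barnaba and De Caro \cite{fbdc} and De Caro \cite{decaro} proved completeness theorems for Kripke semantics. Schr\"oder and Pattinson \cite{sp} and Ma and van Ditmarsch \cite{mvd} did so for frames whose edges carry multiplicities. Sano and Ma \cite{sanoma} used a neighbourhood reading of the graded modalities to study frame definability.

Chen, van Ditmarsch, Greco and Tzimoulis \cite{cdgt} introduced graded neighbourhood frames and showed that the minimal graded modal logic $\GrK$ is sound and strongly complete for them \cite[Theorem 4.4]{cdgt}. They transfer the result from Kripke frames, so the model comes from De Caro's theorem. The canonical constructions in \cite{fine,decaro,sp,mvd} share one idea. They determine, for every two maximal consistent sets $u$ and $v$, how many copies of $v$ should be seen from $u$. The work is then to prove that these multiplicities add up to the grades asserted in $u$.

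In this paper we remove that computation. We keep adding successors to $u$ for as long as no formula $\neg\D_n\varphi$ in $u$ is violated. The upper bounds then hold by construction. If a lower bound failed, the argument for the existence lemma of the basic modal logic $\mathbf K$ \cite[Section 4.2]{brv} would supply one more successor. The use of copies of maximal consistent sets is taken from \cite{fine,decaro}, and the reading of grades as an additive set function is found in \cite[Example 3.4]{sp}. Our contribution is the maximality argument of Lemma \ref{lem:existence}, which we have not found in earlier proofs. Feng \cite{feng} also adds successors subject to upper bounds, but in order to realize multiplicities that are already given, for a logic of comparative counting.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:complete} proves the theorem, using only Zorn's lemma and the propositional properties of maximal consistent sets, and compares the proof with the earlier ones. Sections \ref{sec:def} and \ref{sec:bisim}, which are not needed for the theorem, reprove the results of \cite{cdgt} on definability and bisimulation.

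\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Language.}\ \ Fix a set $\mathsf{Prop}$ of proposition letters, of any cardinality. Formulas are given by
\[
\varphi ::= p\mid\neg\varphi\mid(\varphi\lor\varphi)\mid\D_n\varphi\qquad(p\in\mathsf{Prop},\ n\in\N=\{0,1,\dots\}).
\]
Besides the Boolean abbreviations, we write $\D\varphi$ for $\D_1\varphi$, $\Box\varphi$ for $\neg\D\neg\varphi$, and $\D_{!n}\varphi$ for $\D_n\varphi\land\neg\D_{n+1}\varphi$.

\medskip
\noindent\textbf{Neighbourhood semantics.}\ \ A \emph{neighbourhood frame} $(W,\{\nu_n\}_{n\in\N})$ consists of a set $W$ and maps $\nu_n:W\to\Pow\Pow(W)$. A \emph{model} adds a valuation $V:\mathsf{Prop}\to\Pow(W)$. Truth sets are defined by $\den p=V(p)$, the Boolean clauses, and
\[
w\in\den{\D_n\varphi}\quad\text{iff}\quad\den\varphi\in\nu_n(w).
\]
Let $\#X\in\N\cup\{\infty\}$ be the number of elements of $X$, all infinite sets having size $\infty$. For $A\subseteq W$, the up-set generated by the subsets of $A$ with at least $n$ elements is
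\[
\up\Pow_{\ge n}(A)=\{X\subseteq W:\#(A\cap X)\ge n\}.
\]

\begin{defn}[{\cite[Definition 4.1]{cdgt}}]
A neighbourhood frame is \emph{graded} if each state $w$ has a set $A_w\subseteq W$ with $\nu_n(w)=\up\Pow_{\ge n}(A_w)$ for every $n$.
\end{defn}

We call the elements of $A_w$ the \emph{successors} of $w$. We write $\Gamma\Vdash\varphi$ if, in every model on a graded neighbourhood frame, $\varphi$ is true at each state where all of $\Gamma$ is true.

\medskip
\noindent\textbf{Axiomatization.}\ \ The rules of $\GrK$ are modus ponens and $(Gen)$, which leads from $\varphi$ to $\Box\varphi$. Its axioms are:
\begin{align*}
&(Ax1)\quad\text{propositional tautologies}\\
&(Ax2)\quad\D_0\varphi\leftrightarrow\top\\
&(Ax3)\quad\D_n\bot\leftrightarrow\bot\qquad(n>0)\\
&(Ax4)\quad\D_{n+1}\varphi\to\D_n\varphi\\
&(Ax5)\quad\Box(\varphi\to\psi)\to(\D_n\varphi\to\D_n\psi)\\
&(Ax6)\quad\neg\D(\varphi\land\psi)\land\D_{!m}\varphi\land\D_{!n}\psi\to\D_{!(m+n)}(\varphi\lor\psi).
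\end{align*}
We write $\Gamma\vdash\varphi$ if $\bigwedge\Gamma_0\to\varphi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$, and call $\Gamma$ \emph{consistent} if $\Gamma\nvdash\bot$. By Lindenbaum's lemma, every consistent set extends to a maximal consistent set.

\medskip
\noindent\textbf{Measures.}\ \ By a \emph{measure} on a Boolean algebra of sets we mean a function $\mu$ with values in $\N\cup\{\infty\}$ such that $\mu(\emptyset)=0$ and $\mu(X\cup Y)=\mu(X)+\mu(Y)$ for disjoint $X$ and $Y$. An example is $X\mapsto\#(A\cap X)$ for a fixed set $A$. As its values are non-negative, a measure is monotone and finitely subadditive.

\section{$\GrK$ is complete for graded neighbourhood frames}\label{sec:complete}

We begin with soundness. Stating it for arbitrary measures takes no extra work and will be useful in Section \ref{sec:def}.

\begin{prop}\label{prop:sound}
Suppose that each state $w$ of a neighbourhood frame has a measure $\mu$ on $\Pow(W)$ with $\nu_n(w)=\{X:\mu(X)\ge n\}$ for all $n$. Then the frame validates $\GrK$. In particular, every graded neighbourhood frame does.
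\end{prop}

\begin{proof}
Axioms $(Ax1)$, $(Ax2)$, $(Ax4)$ and modus ponens are immediate, and $\mu(\emptyset)=0$ gives $(Ax3)$ and $(Gen)$. Put $X=\den\varphi$ and $Y=\den\psi$. If $\mu(X\setminus Y)=0$, then $\mu(X)=\mu(X\cap Y)\le\mu(Y)$, which gives $(Ax5)$. If $\mu(X\cap Y)=0$, then $\mu(X\cup Y)=\mu(X)+\mu(Y\setminus X)=\mu(X)+\mu(Y)$, which gives $(Ax6)$.
\end{proof}

For the rest of this section, let $S$ be the set of maximal consistent sets, and put
\[
W=S\times\N,\qquad\wh\varphi=\{(v,i)\in W:\varphi\in v\}.
\]
The map $\varphi\mapsto\wh\varphi$ turns $\neg$ and $\lor$ into complement and union, so the sets $\wh\varphi$ form a Boolean algebra $\mathcal B$ of subsets of $W$.

\begin{lem}\label{lem:measure}
For each $u\in S$ there is a measure $\mu_u$ on $\mathcal B$ such that, for all $n$ and $\varphi$,
\[
\D_n\varphi\in u\quad\text{iff}\quad\mu_u(\wh\varphi)\ge n.
\]
\end{lem}

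\begin{proof}
Put $\mu_u(\wh\varphi)=\sup\{n:\D_n\varphi\in u\}$. If $\wh\varphi\subseteq\wh\psi$, then $\vdash\varphi\to\psi$ by Lindenbaum's lemma, and so $\vdash\D_n\varphi\to\D_n\psi$ by $(Gen)$ and $(Ax5)$. Hence $\mu_u$ is well defined and monotone. The displayed equivalence follows from $(Ax2)$ and $(Ax4)$, and $\mu_u(\emptyset)=0$ from $(Ax3)$.

Let $\wh\varphi$ and $\wh\psi$ be disjoint, so that $\neg\D(\varphi\land\psi)\in u$. If they have finite values $m$ and $n$, then $u$ contains $\D_{!m}\varphi$ and $\D_{!n}\psi$, and their union has value $m+n$ by $(Ax6)$. If one of them has value $\infty$, then so does the union, by monotonicity.
\end{proof}

The next lemma is the main step: every measure on $\mathcal B$ counts the points of some set.

\begin{lem}[Existence lemma]\label{lem:existence}
For each measure $\mu$ on $\mathcal B$ there is a set $A\subseteq W$ such that $\#(A\cap X)=\mu(X)$ for all $X\in\mathcal B$.
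\end{lem}

\begin{proof}
Call $A\subseteq W$ \emph{safe} if $\#(A\cap X)\le\mu(X)$ for all $X\in\mathcal B$. The empty set is safe. So is the union of a chain of safe sets, since a violation is witnessed by finitely many points. By Zorn's lemma there is a maximal safe set $A$. Define the room left in $X\in\mathcal B$ by
\[
r(X)=\begin{cases}\mu(X)-\#(A\cap X)&\text{if }\mu(X)<\infty,\\ \infty&\text{otherwise.}\end{cases}
\]
Then $r$ is a measure. Indeed $r(\emptyset)=0$, and for disjoint $X$ and $Y$ the equation $r(X\cup Y)=r(X)+r(Y)$ follows by subtraction if $\mu(X\cup Y)$ is finite, and reads $\infty=\infty$ otherwise.

Suppose that $\#(A\cap\wh\varphi)<\mu(\wh\varphi)$ for some $\varphi$. Then $A\cap\wh\varphi$ is finite and $r(\wh\varphi)>0$. By subadditivity, $\wh\varphi$ is not covered by finitely many sets on which $r$ vanishes. Hence
\[
\{\varphi\}\cup\{\neg\psi:r(\wh\psi)=0\}
\]
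is consistent, and extends to some $v\in S$. Since $A\cap\wh\varphi$ is finite, some copy $(v,i)$ lies outside $A$. By the choice of $v$, every $X\in\mathcal B$ containing $(v,i)$ has $r(X)\ge1$. So $A\cup\{(v,i)\}$ is safe, contradicting maximality.
\end{proof}

\begin{thm}[{\cite[Theorem 4.4]{cdgt}}]\label{thm:main}
For every set of formulas $\Gamma$ and every formula $\varphi$, we have $\Gamma\vdash\varphi$ iff $\Gamma\Vdash\varphi$. That is, $\GrK$ is sound and strongly complete for graded neighbourhood frames.
\end{thm}

\begin{proof}
Soundness follows from Proposition \ref{prop:sound}. For completeness, apply Lemma \ref{lem:existence} to each $\mu_u$ to obtain a set $A_u$, and put
\[
\nu_n(u,i)=\up\Pow_{\ge n}(A_u),\qquad V(p)=\wh p.
\]
This is a model on a graded neighbourhood frame. We show $\den\psi=\wh\psi$ by induction on $\psi$. The atomic and Boolean cases are immediate, and for the modal case we have
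\[
\begin{array}{lcll}
(u,i)\in\den{\D_n\psi}&\text{iff}&\#(A_u\cap\wh\psi)\ge n&\quad\text{(induction hypothesis)}\\
&\text{iff}&\mu_u(\wh\psi)\ge n&\quad\text{(Lemma \ref{lem:existence})}\\
&\text{iff}&\D_n\psi\in u&\quad\text{(Lemma \ref{lem:measure}).}
\end{array}
\]
If $\Gamma\nvdash\varphi$, extend $\Gamma\cup\{\neg\varphi\}$ to some $u\in S$. At $(u,0)$ all of $\Gamma$ is true and $\varphi$ is false.
\end{proof}

Reading $A_u$ as the set of $R$-successors of $(u,i)$, the same lines prove strong completeness for Kripke frames.

\medskip
\noindent\textbf{Comparison with earlier proofs.}\ \ In our notation, the multiplicities of the earlier constructions and the identity they must satisfy are
\[
\sigma(u,v)=\min\{\mu_u(\wh\psi):\psi\in v\},\qquad
\mu_u(\wh\varphi)=\sum_{v\ni\varphi}\sigma(u,v).
\]
Even with Lemma \ref{lem:measure} at hand, the shortest route we know along these lines has three further steps.
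\begin{enumerate}
\item To bound the sum from above, separate any finitely many maximal consistent sets by pairwise incompatible formulas, add up their measures, and pass to the supremum.
\item To bound it from below, choose a minimizing formula in every $v$ containing $\varphi$, extract a finite cover of $\wh\varphi$, and apply subadditivity.
\item Convert the multiplicities into sets of copies.
\end{enumerate}
The concise treatment in \cite[Example 3.4]{sp} obtains multiplicities from an inverse limit of finite fragments of a countable language. It relies on a general coalgebraic theorem \cite[Theorem 2.5]{sp}, and the corresponding identity is left to the reader.

Lemma \ref{lem:existence} replaces all three steps. The first and third disappear, because $A$ is a set of states obeying the upper bounds from the outset. The second is reduced to finding a single successor, just as for $\mathbf K$. We never have to distinguish two maximal consistent sets, or to sum over them. The price is that $A_u$ comes from Zorn's lemma and is not explicitly defined.

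\section{Graded neighbourhood frames are first-order but not modally definable}\label{sec:def}

As in \cite[Section 5]{cdgt}, first-order definability refers to the two-sorted language with variables for the elements of $W$ and of the full power set $\Pow(W)$, with equality and with atomic formulas $x\in X$ and $X\in\nu_n(w)$.

\begin{prop}[{\cite[Section 5]{cdgt}}]
Among neighbourhood frames, the graded ones are defined by a set of two-sorted first-order sentences.
\end{prop}

\begin{proof}
The equation $\nu_1(w)=\up\Pow_{\ge1}(A_w)$ forces $A_w=\{x:\{x\}\in\nu_1(w)\}$. So a frame is graded iff for each $n$ it satisfies
\[
\forall w\forall X\Big(X\in\nu_n(w)\leftrightarrow\exists x_1\dots\exists x_n\Big(\bigwedge_{i<j}x_i\ne x_j\land\bigwedge_i\big(x_i\in X\land\{x_i\}\in\nu_1(w)\big)\Big)\Big).
\]
Here $\{x\}\in\nu_1(w)$ abbreviates $\exists Y(Y\in\nu_1(w)\land\forall y(y\in Y\leftrightarrow y=x))$, and for $n=0$ the right-hand side is $\top$.
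\end{proof}

The counterexample below is the one in \cite[Example 6.4]{cdgt}. Given Section \ref{sec:complete}, no bounded morphisms are needed to verify it.

\begin{prop}[{\cite[Section 6]{cdgt}}]
No set of modal formulas is valid on exactly the graded neighbourhood frames.
\end{prop}

\begin{proof}
On a one-point set $\{c\}$ take the measure with $\mu(\{c\})=2$, and put $\nu_n(c)=\{X:\mu(X)\ge n\}$. This frame is not graded, since $\nu_2(c)$ contains a singleton. But a formula valid on all graded neighbourhood frames is a theorem of $\GrK$ by Theorem \ref{thm:main}, and is therefore valid on this frame by Proposition \ref{prop:sound}.
\end{proof}

\section{Bisimulation}\label{sec:bisim}

Let $(W,R,V)$ and $(W',R',V')$ be Kripke models, and let $Z\subseteq W\times W'$ be a non-empty relation such that related states agree on all proposition letters. Square brackets denote images under a relation. Sets $X\subseteq W$ and $X'\subseteq W'$ form a \emph{$Z$-pair} if $X'\subseteq Z[X]$ and $X\subseteq Z^{-1}[X']$.

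\begin{defn}[\cite{cdgt}]
$Z$ is a \emph{graded bisimulation} if the following hold whenever $wZw'$ and $n\in\N$.
\begin{itemize}
\item (\textbf{Forth}) For each $X\in\up\Pow_{\ge n}(R[w])$, some $X'\in\up\Pow_{\ge n}(R'[w'])$ is included in $Z[X]$.
\item (\textbf{Back}) For each $X'\in\up\Pow_{\ge n}(R'[w'])$, some $X\in\up\Pow_{\ge n}(R[w])$ is included in $Z^{-1}[X']$.
\end{itemize}
\end{defn}

\begin{defn}[\cite{derijke}]
A \emph{graded tuple bisimulation} over $Z$ is a sequence $(\mathcal Z_n)_{n\ge1}$ such that:
\begin{itemize}
\item $\mathcal Z_n$ is a set of $Z$-pairs of $n$-element sets, and $\{w\}\mathcal Z_1\{w'\}$ iff $wZw'$;
\item if $wZw'$, then each $n$-element subset of $R[w]$ has a $\mathcal Z_n$-partner included in $R'[w']$, and conversely.
\end{itemize}
\end{defn}

\begin{prop}[{\cite[Section 7]{cdgt}}]
$Z$ is a graded bisimulation iff there is a graded tuple bisimulation over $Z$.
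\end{prop}

\begin{proof}
By symmetry we only check the forth conditions. Let $wZw'$.

$(\Leftarrow)$ Let $X\in\up\Pow_{\ge n}(R[w])$. If $n=0$, take $X'=\emptyset$. Otherwise take a $\mathcal Z_n$-partner $X'\subseteq R'[w']$ of an $n$-element subset of $X\cap R[w]$.

$(\Rightarrow)$ Let $\mathcal Z_n$ consist of all $Z$-pairs of $n$-element sets. Given $X\subseteq R[w]$ with $n$ elements, put $N=Z[X]\cap R'[w']$. Applied to $X$, (\textbf{Forth}) gives $\#N\ge n$. Applied to singletons, it gives each $x\in X$ a $Z$-partner in $N$. Choose one partner for each $x$, and enlarge the chosen set within $N$ to a set $X'$ of exactly $n$ elements. Then $X\mathcal Z_nX'$.
\end{proof}

\section{Conclusion}

We proved strong completeness of $\GrK$ for graded neighbourhood frames from two observations. The axioms make each maximal consistent set into a measure, and a maximal set of states that stays below this measure attains it.

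The successors of different states were chosen independently of each other. Frame conditions such as transitivity tie these choices together, and our argument does not address them. It would be interesting to know for which extensions of $\GrK$ a maximal choice of the whole accessibility relation still gives a complete semantics.

\end{document}
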